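# Efficient Inference in Partially Linear Models under Dependent Data and Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

I study the coefficient of a partially linear regression with stationary $\beta$-mixing data. Brown (2024b) proved $\sqrt n$-asymptotic normality after deep neural network (DNN) estimation, assuming geometric mixing and nuisance functions smoother than the covariate dimension $d$. I refit the first stage on successively coarser partitions and obtain the same limit under the polynomial mixing and moment condition of the classical central limit theorem. The two Hölder exponents need only satisfy $s_g+s_m+\max\{s_g,s_m\}\ge d$, and a minimax lower bound shows that this requirement is necessary in that generality. For equal exponents the threshold is $d/3$, compared with $d/4$ for independent data. A second estimator attains the smallest long-run variance available from any orthogonal instrument. I show that this variance is the semiparametric efficiency bound at a class of Markov chains.

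## 1 Introduction

The partially linear model goes back to Engle et al. (1986) and Robinson (1988). It is a standard way to control flexibly for covariates in time series regression; see Härdle et al. (2000) and Gao (2007). We observe $Z_t=(Y_t,D_t,X_t)$, $t=1,\dots,n$, where
$$
Y_t=D_t\theta_0+g_0(X_t)+u_t,\qquad \mathbb E[u_t\mid D_t,X_t]=0. \tag{1}
$$
The treatment $D_t$ is scalar and $X_t\in[0,1]^d$. Write $m_0(X_t)=\mathbb E[D_t\mid X_t]$ and $v_t=D_t-m_0(X_t)$. Exogeneity is only contemporaneous, so $u_t$ may be correlated with errors and regressors at other dates. The process is strictly stationary, with mixing coefficients
$$
\beta(j)=\sup_k\ \mathbb E\sup\big\{|\Pr(B\mid Z_1,\dots,Z_k)-\Pr(B)|:\ B\in\sigma(Z_t:t\ge k+j)\big\}.
$$

Brown (2024b, Theorem 1) shows that Robinson's estimator with DNN first stages is $\sqrt n$-asymptotically normal. That result requires geometric mixing, a tail condition on $Y_t$, and smoothness greater than $d$ for both first stage regressions. If the nuisance functions were known, the classical condition
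$$
\mathbb E|Y_t|^q<\infty,\qquad \beta(j)\lesssim j^{-b},\qquad q>2,\quad b>q/(q-2) \tag{2}
$$
would suffice (Ibragimov, 1962). Let $s_g,s_m>0$ be the Hölder exponents of $g_0,m_0$. I prove three results.

1. Brown's limit distribution is attainable, uniformly and with feasible confidence intervals, under (2) and
$$
s_g+s_m+\max\{s_g,s_m\}\ge d. \tag{3}
$$
2. If (3) fails, no estimator is uniformly $\sqrt n$-consistent for some $(b,q)$ satisfying (2). Serial dependence can therefore rule out $\sqrt n$ estimation even when the oracle estimator is asymptotically normal and the smoothness would suffice for independent data.
3. The asymptotic variance can be reduced to the optimum over all orthogonal instruments. The gain can be arbitrarily large, even with homoskedastic errors.

My estimator differs from Brown's. It adds piecewise polynomial corrections to the network, and it uses separated time blocks in rotation. The splitting has no first order cost.

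The paper relates to two literatures. The first concerns machine learning with dependent data. It includes neural network sieves (Chen et al., 2023), time series cross-fitting (Semenova et al., 2023; Ciganovic et al., 2026; Yu et al., 2026), and stability arguments (Cao and Leung, 2025). The product-rate condition for first order orthogonal scores requires $s_gs_m>d^2/4$, even with minimax optimal learners. For equal exponents this means smoothness above $d/2$, whereas (3) asks for $d/3$.

The second concerns optimal semiparametric estimation. For independent data the threshold is $s_g+s_m=d/2$ (Donald and Newey, 1994; Robins et al., 2008, 2009; Newey and Robins, 2018), and Gu (2026) improves the product rate for black-box learners. Chamberlain (1992) gives the efficiency bound for independent data. Hansen (1985) studies optimal instruments in parametric time series models, and Phillips et al. (2002) develop efficient spectral regression for partially linear models.

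Several ingredients are borrowed. Repeated residual fitting with an estimated Gram matrix is a sequential form of the Neumann series in higher order influence functions (Robins et al., 2008; Liu et al., 2017). Coarse-grid correction is the idea of multigrid methods. The confidence interval is that of Ibragimov and Müller (2010), and ridge regularization of many moments follows Carrasco and Florens (2000). Sources for the lower bounds are given with their proofs.

**Notation:** $a_n\lesssim b_n$ means $a_n\le Cb_n$ for large $n$, and $\asymp$ means that this holds in both directions. We write $Pf$ for the integral of $f$ under the law of $Z_1$, with any fitted quantities held fixed, and $\|f\|_q=(P|f|^q)^{1/q}$. The long-run variance of $f(Z_t)$ is $\sigma^2(f)$. The ball $C^s(L)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Finally, $s_+=s_g+s_m$ and $s_-=\min\{s_g,s_m\}$.

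## 2 Inference in Partially Linear Models

Let $\mathcal H$ be the set of bounded functions $h(D,X)$ with $\mathbb E[h\mid X]=0$. Each gives the moment condition
$$
\mathbb E\big[h(D_t,X_t)\{Y_t-D_t\theta_0-g_0(X_t)\}\big]=0,
$$
which is unaffected by changes in $g_0$. The associated variance is $\sigma^2(hu)/(P[hD])^2$. Robinson's choice $h=v$, used by Brown, and the best choice give respectively
$$
V_R=\frac{\sigma^2(vu)}{(Pv^2)^2},\qquad V_*=\inf\{\sigma^2(hu):\ h\in\mathcal H,\ P[hD]=1\}\le V_R .
$$
We construct an estimator for each variance.

### 2.1 First Stage Estimation

#### 2.1.1 Partitions and Blocks

Fix $\lambda\in(0,1)$ and integers $J,r\ge0$, and put $\eta=\lambda/(J+1)$. For $j=0,\dots,J$, let $\mathcal Q_j$ be the dyadic partition of $[0,1]^d$ into $k_j$ cubes, where $k_j$ is the largest power of $2^d$ not exceeding $n^{(j+1)\eta}$. For a cube $Q$, let $\phi_Q$ be the vector of the $R$ monomials of degree at most $r$, in coordinates that map $Q$ to the unit cube. Set $\phi_Q=0$ outside $Q$. Let $\mathcal V_j$ be the span of these functions over $Q\in\mathcal Q_j$.

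Put $M=\lceil1/\eta\rceil$ and $K=(J+1)(M+1)+2$. Form $K$ blocks of $n_0=\lfloor n/K\rfloor-\lceil\sqrt n\rceil$ consecutive observations, separated by gaps of length $\lceil\sqrt n\rceil$. One block is reserved for evaluation. The others are used below in any fixed order, and $\mathbb P_n$ denotes the average over the block in use.

Let $p$ be the largest power of two not exceeding $\max\{1,\log\log n\}$. We fit each response $U\in\{Y,D,D^2,\dots,D^p\}$. The higher powers are needed only for the efficient estimator. Write $m_i=\mathbb E[D^i\mid X]$ for $i\ge1$, so that $m_1=m_0$, and put $G=1+|Y|$.

#### 2.1.2 DNN Estimation and Refitting

**Step 1 (network).** On one block, train a DNN $f_U^0$ for each response, and clip it to $[-\log n,\log n]$. Any architecture and training algorithm may be used. The zero network is allowed.

**Step 2 (trimming).** Set $w_{J+1}=1$. For $j=J,\dots,0$, take a new block and compute $\hat\Sigma_Q=k_j\mathbb P_n[w_{j+1}\phi_Q\phi_Q']$ for $Q\in\mathcal Q_j$. Keep $Q$ if
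$$
\lambda_{\min}(\hat\Sigma_Q)\ge 1/\log n\quad\text{and}\quad k_j\mathbb P_n[w_{j+1}1_QG]\le\log n. \tag{4}
$$
Let $w_j$ be $w_{j+1}$ times the indicator of the kept cubes, and put $w=w_0$. Call a cube *active* if it and all coarser cubes containing it are kept. On an active $Q\in\mathcal Q_j$ we have $w=w_{j+1}$, and on the other cubes $w=0$. The block used at level $0$ also gives the *coarse fit*
$$
\bar f_U=\sum_{\text{active }Q\in\mathcal Q_0}\phi_Q'\hat\Sigma_Q^{-1}\,k_0\mathbb P_n[w\phi_QU].
$$

**Step 3 (refitting).** Start from $f=f_U^0$. For $j=J,\dots,0$, perform the following update $M$ times, using a new block each time:
$$
\begin{aligned}
\hat y_Q&=k_j\mathbb P_n[w\phi_Q(U-f)],\\
f&\leftarrow f+\sum_{\text{active }Q\in\mathcal Q_j}\phi_Q'\hat\Sigma_Q^{-1}\hat y_Q\,1\{|\hat y_Q|\le(1+\|f\|_\infty)\log^2n\}.
\end{aligned}\tag{5}
$$
Here $\|f\|_\infty$ is the supremum over $[0,1]^d$. The result is the *refined fit* $\tilde f_U$.

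The order from fine to coarse matters. Discarding large updates protects against long spells of dependent observations, but it creates bias. The next coarser level makes that bias nearly orthogonal to piecewise polynomials, and hence to the other nuisance function.

Only one nuisance function is refined. In *Case G*, where it is $g_0$, set
$$
\hat Y=Y-\tilde f_Y,\qquad \hat D=D-\tilde f_D,\qquad \hat v_i=D^i-\bar f_{D^i}.
$$
In *Case M*, where it is $m_0$, interchange the refined and coarse fits. With block $l$ as the evaluation block, define
$$
\hat\theta_l=\frac{\mathbb P_n[w\hat v_1\hat Y]}{\mathbb P_n[w\hat v_1\hat D]},\qquad\text{and then}\qquad \hat\theta=\frac1K\sum_{l=1}^K\hat\theta_l .
$$

For the efficient estimator, let $\hat H$ be the vector with entries $w1_S(X)\hat v_i$, where $i\le p$ and $S$ ranges over the dyadic cubes of side $1/p$. Put $\psi_t=\hat H_t(\hat Y_t-\hat\theta_l\hat D_t)$ and $\ell_n=\lceil e^{\sqrt{\log n}}\rceil$. On the evaluation block compute
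$$
\hat\Omega=\frac1{n_0}\sum_{|t-t'|\le\ell_n}\psi_t\psi_{t'}',\qquad
\hat z=\Big(\hat\Omega+\frac{I}{\log n}\Big)^{-1}\mathbb P_n[\hat H\hat D],\qquad
\hat\theta^*_l=\frac{\hat z'\mathbb P_n[\hat H\hat Y]}{\hat z'\mathbb P_n[\hat H\hat D]},
$$
and let $\hat\theta^*=K^{-1}\sum_l\hat\theta_l^*$. Undefined quantities are set to zero.

**Assumption 1.** Model (1) holds. For constants $L\ge9$, $q>2$, $b>q/(q-2)$, and a nondecreasing function $\omega$ with $\omega(0+)=0$:

(i) $\{Z_t\}$ is strictly stationary and $\beta(j)\le Lj^{-b}$;

(ii) $\mathbb E|Y_t|^q\le L$, $|\theta_0|\le L$ and $\|g_0\|_\infty\le L$;

(iii) $|D_t|\le1$ and $\mathbb Ev_t^2\ge1/L$;

(iv) $\Pr(X_t\in S)\le\omega(\mathrm{vol}(S))$ for all Borel $S\subseteq[0,1]^d$.

Every distribution with a density satisfies (iv) for some $\omega$. The density need not be smooth, bounded, or bounded away from zero. Dependence and tails enter the results through
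$$
\kappa_0=\frac{b(q-1)}{b+q},
$$
and $b>q/(q-2)$ is equivalent to $\kappa_0>1$.

### 2.2 Asymptotic Properties of $\hat\theta$ and $\hat\theta^*$

**Assumption 2.** There are constants $s,\gamma,L_1>0$ and $\kappa\in[1,\kappa_0]$ such that the following hold.

(i) In Case G let $c=m_0$ and $e=g_0-f^0_Y+\theta_0f^0_D$. In Case M let $c=g_0$ and $e=m_0-f_D^0$. Then
$$
c\in C^s(L_1),\qquad \mathbb E\inf_{\pi\in\mathcal V_J}\|e-\pi\|_2\le L_1n^{-\gamma}.
$$

(ii) $\min\{\gamma,\ \kappa(1-\lambda)\}+\lambda s/d>1/2$.

(iii) $r\ge\lceil s\rceil-1$, $\eta<\min\{1/10,(1-\lambda)/4\}$, and
$$
\eta(s/d+3\kappa+1)<\min\{\kappa,\ \kappa(1-\lambda)+\lambda s/d\}-1/2 .
$$

Part (i) restricts only the part of the network's error that piecewise polynomials cannot represent. Given (ii), part (iii) holds for large $r$ and $J$.

**Theorem 1.** *Uniformly over laws satisfying Assumptions 1 and 2 with fixed constants and fixed $\omega$,*
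$$
\sqrt n(\hat\theta-\theta_0)=\frac1{Pv^2}\frac1{\sqrt n}\sum_{t=1}^nv_tu_t+o_p(1)=O_p(1).
$$
*Uniformly over those laws that also have $\sigma^2(vu)\ge1/L$:*

*(i) $\sqrt{n/V_R}\,(\hat\theta-\theta_0)\to_dN(0,1)$;*

*(ii) the interval $\hat\theta\pm t_{K-1,1-\alpha/2}\,\hat s/\sqrt K$ has coverage tending to $1-\alpha$, where $\hat s^2$ is the sample variance of $\hat\theta_1,\dots,\hat\theta_K$.*

Let $\mathcal P=\mathcal P(s_g,s_m,b,q)$ be the set of laws satisfying Assumption 1 with $g_0\in C^{s_g}(L)$ and $m_0\in C^{s_m}(L)$.

**Corollary 1.** *The tuning constants can be chosen so that Assumption 2 holds in either of the following settings.*

*(i) The law belongs to $\mathcal P$ and*
$$
s_g+s_m>\frac d2+\frac{\min\{s_g,s_m\}}{2\kappa_0}. \tag{6}
$$

*(ii) One nuisance function belongs to $C^s(L)$, the DNN for the other has $\mathbb E\|e\|_2\lesssim n^{-\gamma}$ with $0<\gamma\le1/2$, and $\gamma+(1-\gamma/\kappa_0)s/d>1/2$.*

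*Proof.* Take $\kappa=\kappa_0$. For (i), refine the rougher function starting from the zero network. Put $s=\max\{s_g,s_m\}$ and $\lambda=\kappa d/(\kappa d+s_-)$. Taylor approximation gives $\gamma=\lambda s_-/d=\kappa(1-\lambda)$. Assumption 2(ii) becomes $\lambda s_+/d>1/2$, which is (6). For (ii), take $\lambda=1-\gamma/\kappa$. ∎

Part (i) covers the setting of Brown (2024b), reading continuously distributed covariates as having a density. When (3) is strict one can use $\kappa=1$, so $b$ and $q$ need not be known. Part (ii) places no smoothness condition on the function learned by the network. For every $\gamma<1/3$ it is strictly weaker than the product-rate condition $\gamma+s/(2s+d)>1/2$.

**Theorem 2.** *Fix a law satisfying Assumptions 1 and 2 with $V_*>0$. Suppose that, for some $L_2$ and all $i\le p$, Assumption 2(i) also holds with $(D,m_0,L_1)$ replaced by $(D^i,m_i,L_2^i)$ in the conditions concerning $m_0$. Then*
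$$
\sqrt n(\hat\theta^*-\theta_0)\to_dN(0,V_*),
$$
*and the interval of Theorem 1(ii), computed from the $\hat\theta_l^*$, has coverage tending to $1-\alpha$.*

In the setting of Corollary 1(i), the extra condition holds if $m_i\in C^{s_m}(L^i)$ for all $i$. It is automatic for a binary treatment.

To see the possible gain, let $X_t$ be i.i.d. uniform on $[0,1]$. Let $u_t$ and $\xi_t$ be symmetric $\pm1$ Markov chains with autocorrelation $\rho\in(0,1)$, with all three processes independent. Set $D_t=\xi_t$ when $X_t<1/2$, and let $D_t$ be an independent fair sign otherwise. The errors are homoskedastic, and $V_R=1+\rho^2/\{2(1-\rho^2)\}$ diverges as $\rho\to1$. The instrument $2D1\{X\ge1/2\}$ shows that $V_*\le2$.

The next theorem gives lower bounds for both the smoothness and the variance.

**Theorem 3.** *(i) Suppose $\omega(x)\ge\min\{1,2^{d+1}x\}$, and let $d_b=d+s_-\max\{2-b,0\}/b$. If $s_+<d_b/2$, then $\varrho=2s_+/(2s_++d_b)<1/2$ and, for some $c_1>0$,*
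$$
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P}\ \Pr\big(|\check\theta-\theta_0|\ge c_1n^{-\varrho}\big)\ge\tfrac14,
$$
*where the infimum is over all estimators.*

*(ii) Take a law in $\mathcal P$ with $m_i\in C^{s_m}(L^i)$ for all $i$, with $Y$ bounded, and with $\mathbb E[u^2\mid D,X]$ bounded away from zero. Suppose it is a Markov chain whose transition density, relative to its marginal law, is bounded and bounded away from zero. Then $V_*>0$. For each $V\in(0,V_*)$ there is a locally asymptotically normal family $\{P_\tau\}$ through this law, with coefficient $\theta_0+\tau$ and information less than $1/V$. Its members satisfy the same conditions with enlarged $L$ and $\omega$. Consequently, any estimator regular along these families has limiting variance at least $V_*$. When Theorem 2 applies, $\hat\theta^*$ is regular along them.*

**Corollary 2.** *Let $\omega$ be as in Theorem 3(i). A uniformly $\sqrt n$-consistent estimator exists on $\mathcal P(s_g,s_m,b,q)$ for every $(b,q)$ satisfying (2) if and only if (3) holds.*

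*Proof.* Condition (3) says that $s_+\ge(d+s_-)/2$. It implies (6) because $\kappa_0>1$. If it fails, then $s_+<d_b/2$ for $b$ close to one, and such a $b$ satisfies (2) for large $q$. ∎

At the other extreme, (6) approaches $s_+>d/2$ as $b,q\to\infty$, and Theorem 3(i) excludes $s_+<d/2$ for all $b,q$. For a fixed pair $(b,q)$, a gap remains between (6) and Theorem 3(i).

## 3 Conclusion

Under the mixing and moment condition of the classical central limit theorem, the smoothness needed for $\sqrt n$ inference in the partially linear model is exactly (3). Fine-to-coarse refitting of the first stage attains this threshold, and estimated instruments reduce the variance to $V_*$.

Several questions remain. I have not found the exact threshold for each fixed $(b,q)$. Theorem 2 is pointwise, and optimality among all regular estimators is proved only at the Markov chains of Theorem 3(ii). The tuning uses known smoothness bounds, and $K$ is large near the threshold. Whether a network trained by least squares on the full sample can reach (3) is also open.

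# Appendices

## A Proof of Theorem 1

The proof uses six lemmas. We allow the responses $D^i$ throughout, so that the lemmas also serve for Theorem 2. Theorem 1 needs only $i=1$.

Write $\mathsf L$ for any deterministic factor $C(\log n)^C$, and write $A_n\preceq a_n$ if $\mathbb E|A_n|\le\mathsf La_n$. The letter $\epsilon$ denotes a positive exponent that may change between occurrences. All constants are uniform over the laws and responses considered, and $n$ is large. Note that $L_2^p\le\mathsf L$. Put
$$
\delta=n^{-\eta},\qquad \rho_j=(k_jn^{3\eta-1})^\kappa .
$$
Assumption 2(iii) gives $\rho_j/\delta\le n^{-\epsilon}$. Fix $q'\in(2,q)$ with $b'=b(1-2/q')>1$, and define $\bar q>2$ by $1/\bar q=1/q'-1/q$.

### A.1 Independent Blocks

We use two standard facts.

* **Coupling (Berbee, 1979).** Stretches of the series separated by at least $\ell$ dates have mutually independent copies, on an enlarged probability space, each differing from its original with probability at most $\beta(\ell)$.
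* **Covariance inequality (Davydov, 1968).** $|\mathrm{Cov}(f(Z_1),\tilde f(Z_{1+j}))|\lesssim\beta(j)^{1-2/q'}\|f\|_{q'}\|\tilde f\|_{q'}$.

Since $K\beta(\lceil\sqrt n\rceil)\to0$, we may treat the $K$ blocks as independent when proving statements in probability. We do so from now on, and expectations of fitted quantities refer to the independent blocks. The covariance inequality gives, for any finite index set $\mathcal I$,
$$
\mathrm{Var}\sum_{t\in\mathcal I}f(Z_t)\lesssim|\mathcal I|\,\|f\|_{q'}^2,\qquad
\Big|\frac1\ell\mathrm{Var}\sum_{t\le\ell}f(Z_t)-\sigma^2(f)\Big|\lesssim\ell^{-\epsilon}\|f\|^2_{q'}. \tag{7}
$$

**Lemma 1.** *Along any sequence of laws satisfying Assumption 1(i), suppose $Pf_n=0$, $\|f_n\|_q\lesssim1$ and $\sigma^2(f_n)\to\sigma^2$. Then $n^{-1/2}\sum_{t\le n}f_n(Z_t)\to_dN(0,\sigma^2)$.*

*Proof.* Truncate $f_n$ at $\log n$ and recenter. The change tends to zero in $L^{q'}$, so by (7) it is negligible in the normalized sum and in $\sigma^2(f_n)$. Alternate stretches of lengths $\ell=\lfloor\sqrt n/\log^2n\rfloor$ and $\ell'=\lfloor\sqrt n/\log^3n\rfloor$. The short stretches and the remainder contain $o(n)$ dates, so they are negligible. The long stretches can be taken independent because $(n/\ell)\beta(\ell')\to0$. Their sums are uniformly $o(\sqrt n)$, so Lindeberg's theorem and (7) apply. ∎

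**Lemma 2.** *For $Q\in\mathcal Q_j$, let $f_Q,G_Q$ be fixed functions with $|f_Q|\le G_Q$ and $\sum_QG_Q\le G$. Put $\mu_Q=PG_Q$. Then*
$$
\mathbb E\sum_Q\big(|(\mathbb P_n-P)f_Q|-\delta(\mu_Q+1/k_j)\big)_+\lesssim\rho_j .
$$

*Proof.* Let $N=n^{1-3\eta}/k_j$, $\ell=\lceil N^{q/(b+q)}\rceil$ and $\Lambda=N^{b/(b+q)}$. Replacing each $f_Q$ by $f_Q1\{G\le\Lambda\}$ changes the expectation by at most
$$
2P[G1\{G>\Lambda\}]\lesssim\Lambda^{1-q}=N^{-\kappa_0}.
$$
Cut the block into stretches of length $\ell$, the last possibly shorter. Couple the odd stretches to independent copies, and do the same for the even ones. The truncated functions satisfy $\sum_Q|f_Q|\le\Lambda$, so this changes the expectation by at most $2\Lambda\beta(\ell)\lesssim N^{-\kappa_0}$.

Fix $Q$ and a parity. The centered stretch sums are independent and bounded by $2\ell\Lambda$, and their total variance is at most $n_0\ell\Lambda\mu_Q$. Since $\ell\Lambda\le2N$, Bernstein's inequality bounds the probability that their sum exceeds $n_0\delta(\mu_Q+1/k_j)/2$ in absolute value by
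$$
2\exp\{-n\delta^2/(Ck_jN)\}=2\exp(-n^\eta/C).
$$
The remaining expectation is thus at most $8k_j\Lambda\exp(-n^\eta/C)$. The lemma follows because $N^{-\kappa_0}\le N^{-\kappa}=\rho_j$. ∎

### A.2 Trimming

For $Q\in\mathcal Q_j$, put $G_Q=w_{j+1}1_QG$, $\mu_Q=PG_Q$ and $\Sigma_Q=k_jP[w_{j+1}\phi_Q\phi_Q']$. Call $Q$ *regular* if, on its trimming block,
$$
|(\mathbb P_n-P)f|\le2\delta(\mu_Q+1/k_j)
$$
for $f=G_Q$ and for every entry $f$ of $w_{j+1}\phi_Q\phi_Q'$ and of the vectors $w_{j+1}\phi_QU$. An active cube is *good* if it is regular and *bad* otherwise. Let $T_Q=I-\Sigma_Q\hat\Sigma_Q^{-1}$.

**Lemma 3.** *(i) $\sum_{\text{bad }Q\in\mathcal Q_j}P[w1_Q]\preceq\rho_j/\delta$.*

*(ii) Every good $Q\in\mathcal Q_j$ has $k_j\mu_Q+1\le2\log n$, $\|\Sigma_Q^{-1}\|\le2\log n$ and $\|T_Q\|\le\delta^{1/2}$.*

*(iii) $P[1-w]=o_p(1)$.*

*Proof.* Condition on the earlier blocks and apply Lemma 2 to each of the at most $\mathsf L$ families of functions. On an irregular cube, one of the positive parts exceeds $\delta\mu_Q$. Hence
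$$
\sum_{\text{irregular }Q}P[w_{j+1}1_Q]\le\sum_{\text{irregular }Q}\mu_Q\preceq\rho_j/\delta, \tag{8}
$$
which proves (i).

A regular cube that passes the second test in (4) satisfies $k_j\mu_Q\le\log n+2\delta(k_j\mu_Q+1)$. Therefore
$$
k_j\mu_Q+1\le2\log n,\qquad\|\hat\Sigma_Q-\Sigma_Q\|\le4R\delta\log n. \tag{9}
$$
Together with the first test, this proves (ii).

For (iii), we bound the mass removed at each level. Irregular cubes are covered by (8). A regular cube that fails the second test has $k_j\mu_Q\ge(\log n)/2$. Such cubes have total volume at most $2PG/\log n$, so their mass tends to zero by Assumption 1(iv).

Each remaining discarded cube has, by (9), a unit vector $z_Q$ with $P[w_{j+1}(z_Q'\phi_Q)^2]\le2/(k_j\log n)$. Let $\varpi(x)$ be the supremum, over unit vectors $z$, of the relative volume of $\{|z'\phi_Q|\le x\}$ in $Q$. It does not depend on $Q$. It tends to zero as $x\to0$, because the unit sphere is compact and a nonzero polynomial vanishes on a null set. Splitting these cubes according to whether $|z_Q'\phi_Q|>x$ bounds the removed mass by
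$$
2/(x^2\log n)+\omega(\varpi(x)).
$$
Take $x=(\log n)^{-1/4}$. ∎

### A.3 Empirical Moment Convergence

In Case G put $(A,a)=(Y-\theta_0D,\,g_0)$ and $(B,c)=(D^i,m_i)$. In Case M interchange the two pairs. Thus $a=\mathbb E[A\mid X]$, $c=\mathbb E[B\mid X]$ and $c\in C^s(\mathsf L)$. A fit for $Y-\theta_0D$ means the fit for $Y$ minus $\theta_0$ times the fit for $D$.

By (4), coarse fits are bounded by $\mathsf L$. Each update (5) multiplies $1+\|f\|_\infty$ by at most $1+\sqrt R\log^3n$, so all the other fits are bounded by $\mathsf L$ as well.

Let $e_{J+1}=a-f_A^0$, and let $e_j$ be $a$ minus the fit for $A$ after the updates at level $j$. In particular $e_0=a-\tilde f_A$. Let $\mathcal F$ be the $\sigma$-field generated by Steps 1 and 2.

**Lemma 4.** *(i) For $\mathcal F$-measurable vectors with $|z_Q|\le1$,*
$$
\sum_{\text{good }Q\in\mathcal Q_j}z_Q'P[w\phi_Qe_j]\preceq n^{-1/2}+\rho_j .
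$$
*(ii) $P[we_j^2]\preceq n^{-\epsilon}$ for $0\le j\le J$.*

*Proof.* Consider one update for one response, conditionally on the earlier blocks. Put
$$
F=1+\|f\|_\infty,\qquad y_Q=k_jP[w\phi_Q(U-f)],\qquad\xi_Q=\hat y_Q-y_Q,\qquad \zeta_Q=\hat y_Q1\{|\hat y_Q|>F\log^2n\}.
$$
The entries of $w\phi_Q(U-f)/F$ are bounded by $G_Q$. Let $\chi_Q$ be the sum of the $R$ corresponding positive parts in Lemma 2. On good cubes,
$$
|y_Q|\le2\sqrt RF\log n,\qquad|\xi_Q|\le F(2\sqrt R\,\delta\log n+k_j\chi_Q).
$$
If $\zeta_Q\ne0$, these bounds force $k_j\chi_Q\ge(\log^2n)/2$, and then $|\zeta_Q|\le2Fk_j\chi_Q$. Lemma 2 now gives
$$
\frac1{k_j}\sum_{\text{good}}|\zeta_Q|\preceq\rho_j,\qquad\frac1{k_j}\sum_{\text{good}}|\xi_Q|\preceq\delta+\rho_j. \tag{10}
$$
For $A=Y-\theta_0D$, define $\xi_Q$ and $\zeta_Q$ by the same linear combination. Then (10) still holds.

Let $x_Q^{(l)}=k_jP[w\phi_Q(a-f)]$, where $f$ is the fit for $A$ after $l$ updates at level $j$. On good cubes $|x_Q^{(l)}|\le\mathsf L$. Since $\mathbb E[A\mid X]=a$, the update gives
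$$
x_Q^{(l)}=T_Qx_Q^{(l-1)}-(I-T_Q)(\xi_Q^{(l)}-\zeta_Q^{(l)}),
$$
and therefore
$$
x_Q^{(M)}=T_Q^Mx_Q^{(0)}-\sum_{l=1}^MT_Q^{M-l}(I-T_Q)(\xi_Q^{(l)}-\zeta_Q^{(l)}). \tag{11}
$$
Multiply by $z_Q'/k_j$ and sum over good cubes. The first term is at most $\mathsf L\delta^{M/2}\le\mathsf Ln^{-1/2}$. The $\zeta$ terms are $\preceq\rho_j$ by (10). For each $l$, the $\xi$ term is $\mathbb P_n-P$ applied to
$$
w\sum_{\text{good}}z_Q'T_Q^{M-l}(I-T_Q)\phi_Q\,(A-f),
$$
with $f$ the fit before update $l$. This function is determined by the earlier blocks, and it is bounded by $\mathsf LG$ because the cubes are disjoint. By (7), the term is $\preceq n^{-1/2}$. This proves (i).

For (ii), equations (10) and (11) and the bound $|x_Q^{(M)}|\le\mathsf L$ give $k_j^{-1}\sum_{\text{good}}|x_Q^{(M)}|^2\preceq\delta+\rho_j$. Since $e_j-e_{j+1}\in\mathcal V_j$, Pythagoras' theorem on a good cube gives
$$
P[w1_Qe_j^2]=\min_zP[w1_Q(e_{j+1}-z'\phi_Q)^2]+k_j^{-1}x_Q^{(M)\prime}\Sigma_Q^{-1}x_Q^{(M)} .
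$$
Add the bad cubes using Lemma 3(i). It follows that $P[we_j^2]$ is at most $\inf_{\pi\in\mathcal V_j}P[w(e_{j+1}-\pi)^2]$ plus a term that is $\preceq\delta+\rho_j/\delta$. For $j=J$, the infimum is $\preceq n^{-\gamma}$ by Assumption 2(i) and boundedness. For $j<J$, it is at most $P[we_{j+1}^2]$. Downward induction completes the proof. ∎

### A.4 Orthogonality of the First Stage Errors

Let $S$ be a nonrandom union of cubes of $\mathcal Q_0$, and write $\langle f,\tilde f\rangle=P[w1_Sf\tilde f]$. Put $c_{-1}=c-\bar f_B$. The next lemma replaces the usual product-rate bound.

**Lemma 5.** *$\langle c_{-1},e_0\rangle\preceq n^{-1/2-\epsilon}$ and $P[wc_{-1}^2]\preceq n^{-\epsilon}$.*

*Proof.* For an active $Q\in\mathcal Q_j$, let $t_Q$ be a Taylor polynomial with $\sup_Q|c-t_Q|\le\mathsf Lk_j^{-s/d}$. For good $Q$, let $\Pi_Qf=\phi_Q'\Sigma_Q^{-1}k_jP[w\phi_Qf]$. Define, on the active cubes of level $j$,
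$$
c_j=c-\Pi_Qc\ \text{ on good }Q,\qquad c_j=c-t_Q\ \text{ on bad }Q.
$$
By Lemma 3(ii), $\Pi_Q$ has norm at most $\mathsf L$ for the supremum norm on $Q$. It also reproduces $t_Q$. Hence $|c_j|\le\mathsf Lk_j^{-s/d}$ throughout every active cube.

The function $\pi_j=c_{j-1}-c_j$ is $\mathcal F$-measurable and is a polynomial on each active cube of level $j$. For $j\ge1$, it is bounded by $\mathsf Lk_{j-1}^{-s/d}$ on the whole cube. By equivalence of norms on polynomials, its coefficients obey the same bound. For $j=0$, its coefficient vector on a good cube is
$$
\Sigma_Q^{-1}k_0P[w\phi_QB]-\hat\Sigma_Q^{-1}k_0\mathbb P_n[w\phi_QB],
$$
which has norm at most $\mathsf L\delta$ by regularity. On bad cubes, $|\pi_0|\le\mathsf L$. Since $c_{-1}=c_0+\pi_0$, the second assertion follows from Lemma 3(i).

For the first assertion, use the telescoping identity
$$
\langle c_{-1},e_0\rangle=\langle c_J,e_{J+1}\rangle+\sum_{j=0}^J\big\{\langle\pi_j,e_j\rangle+\langle c_j,e_j-e_{j+1}\rangle\big\}. \tag{12}
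$$
On good cubes of level $j$, the function $c_j$ is orthogonal to $\mathcal V_j$, so the last inner product receives contributions only from bad cubes. The contribution of good cubes to $\langle\pi_j,e_j\rangle$ is controlled by Lemma 4(i), with $z_Q=0$ outside $S$. All contributions of bad cubes are controlled by Lemma 3(i). For $j\ge1$, the $j$th summand is therefore
$$
\preceq k_{j-1}^{-s/d}\,(n^{-1/2}+\rho_j/\delta).
$$
We have $k_{j-1}\gtrsim n^\eta$. Also, with $\lambda_j=(j+1)\eta\le\lambda$,
$$
k_{j-1}^{-s/d}\rho_j/\delta\lesssim n^{-\kappa(1-\lambda_j)-\lambda_js/d+\eta(s/d+3\kappa+1)}.
$$
The exponent is affine in $\lambda_j$, and by Assumption 2(iii) it is below $-1/2$ at both $0$ and $\lambda$. These summands are thus $\preceq n^{-1/2-\epsilon}$.

The summand for $j=0$ is $\preceq\delta n^{-1/2}+\rho_0/\delta$, and $\rho_0/\delta\le n^{5\eta-1}$ with $\eta<1/10$. Finally, on good cubes we may subtract any element of $\mathcal V_J$ from $e_{J+1}$, which gives
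$$
\langle c_J,e_{J+1}\rangle\preceq k_J^{-s/d}(n^{-\gamma}+\rho_J/\delta).
$$
This is $\preceq n^{-1/2-\epsilon}$ by Assumption 2(ii) and (iii). ∎

### A.5 The Evaluation Block

**Lemma 6.** *Let $\hat H=w1_S\hat v_i$, $H=w1_S(D^i-m_i)$ and $\hat u=\hat Y-\theta_0\hat D$. On the evaluation block,*
$$
\mathbb P_n[\hat H\hat u-Hu]\preceq n^{-1/2-\epsilon},\quad
\mathbb P_n[(\hat H\hat u-Hu)^2]\preceq n^{-\epsilon},\quad
\mathbb P_n[\hat H\hat D]-P[HD]\preceq n^{-\epsilon}.
$$

*Proof.* We have $\hat v_i=D^i-m_i+\Delta_1(X)$ and $\hat u=u+\Delta_2(X)$, where $\Delta_1,\Delta_2$ are $c_{-1},e_0$ in some order. Thus
$$
f:=\hat H\hat u-Hu=w1_S\{u\Delta_1+(D^i-m_i)\Delta_2+\Delta_1\Delta_2\}.
$$
The first two terms have mean zero, so $Pf=\langle c_{-1},e_0\rangle\preceq n^{-1/2-\epsilon}$. Hölder's inequality and the bound $|\Delta_l|\le\mathsf L$ give
$$
\|f\|_{q'}\le\mathsf L\sum_{l=1}^2\|w\Delta_l\|_{\bar q}\le\mathsf L\sum_{l=1}^2(P[w\Delta_l^2])^{1/\bar q}.
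$$
Lemmas 4(ii) and 5 and Jensen's inequality yield $\|f\|_{q'}^2\preceq n^{-\epsilon}$. The second claim follows, and the first follows from (7), conditionally on the other blocks.

For the third claim, $\hat H\hat D$ is bounded by $\mathsf L$, so $(\mathbb P_n-P)[\hat H\hat D]\preceq n^{-1/2}$. Moreover, $P[H\hat D]=P[HD]$ because $\mathbb E[H\mid X]=0$, and $|P[(\hat H-H)\hat D]|\le\mathsf L\|w\Delta_1\|_2$. ∎

*Proof of Theorem 1.* Work along an arbitrary sequence of admissible laws. Apply Lemma 6 with $i=1$ and $S=[0,1]^d$, so that $H=wv$. By Lemma 3(iii), $P[wvD]=Pv^2+o_p(1)$. The function $(1-w)vu$ has mean zero and $L^{q'}$ norm $\lesssim(P[1-w])^{1/\bar q}=o_p(1)$. By (7), its block average is $o_p(n^{-1/2})$. Hence
$$
\hat\theta_l-\theta_0=\mathbb P_n[vu]/Pv^2+o_p(n^{-1/2}).
$$
Average over $l$. The dates outside the blocks number $O(\sqrt n)$ and are negligible by (7). This proves the expansion, and (7) gives the $O_p(1)$ bound.

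If $\sigma^2(vu)\ge1/L$, Lemma 1 and independence of the blocks show that the vector $\sqrt{n_0/V_R}(\hat\theta_l-\theta_0)_{l\le K}$ converges to $N(0,I_K)$. Parts (i) and (ii) follow by continuous mapping. ∎

## B Proof of Theorem 2

Let $H$ now be the vector with entries $w1_S(D^i-m_i)$. Its dimension is $p^{d+1}\le\mathsf L$, so Lemma 6 holds for the whole vector. Holding $w$ fixed, let $\Gamma=P[HD]$, let $\Omega$ be the long-run covariance matrix of $Hu$, and put
$$
\bar z=(\Omega+I/\log n)^{-1}\Gamma,\qquad\bar h=\bar z'H\in\mathcal H .
$$
Both $|\bar z|$ and $|\bar h|$ are at most $\mathsf L$. Call a quantity *negligible* if it is $o_p((\log n)^{-C})$ for every $C$.

**The estimated weights.** Lemma 6 and the proof of Theorem 1 give $\mathbb P_n|\psi-Hu|^2=O_p(n^{-\epsilon})$. By Cauchy–Schwarz, replacing $\psi$ by $Hu$ changes $\hat\Omega$ by $O_p(\ell_nn^{-\epsilon})$.

Each entry of a resulting sample autocovariance averages products with bounded moment of order $q/2$. Truncate these products at $n^{1/4}$ and use summability of $\beta$. The $L^1$ error of the entry is then $\lesssim n^{-(q-2)/8}+\ell_n^{1/2}n^{-1/4}+\ell_n/n$. The omitted lags contribute $\lesssim\ell_n^{1-b'}$ per entry, by the covariance inequality.

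The sequence $\ell_n$ grows faster than every power of $\log n$ and slower than every power of $n$. Hence $\hat\Omega-\Omega$ is negligible. By Lemma 6, so is $\hat z-\bar z$, and
$$
\hat\theta_l^*-\theta_0=\frac{\mathbb P_n[\bar hu]+o_p(n^{-1/2})}{P[\bar hD]+o_p(1)}. \tag{13}
$$

**Optimality of $\bar h$.** Let $\Phi(h)=2P[hD]-\sigma^2(hu)$ and $I_*=1/V_*$. Optimizing over scale gives $\sup_{\mathcal H}\Phi=I_*$. The vector $\bar z$ maximizes $\Phi(z'H)-|z|^2/\log n$.

Let $h$ be a fixed finite combination of functions $1_S(D^i-m_i)$ with $S$ dyadic. For large $n$, $wh=z'H$ with $|z|^2\lesssim p^d=o(\log n)$. By (7) and Hölder's inequality, $\Phi$ is continuous in $L^{\bar q}$. Lemma 3(iii) therefore gives
$$
\Phi(\bar h)\ge\Phi(wh)-o(1)=\Phi(h)-o_p(1).
$$
Such $h$ are $L^{\bar q}$-dense in $\mathcal H$. Indeed, combinations of the $1_SD^i$, $i\ge0$, approximate continuous functions uniformly, and conditional centering is a bounded operator. Hence $\Phi(\bar h)\to_pI_*$.

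**The limit.** Every $h\in\mathcal H$ has $\sigma^2(hu)\ge(P[hD])^2/I_*$, so
$$
(P[hD]-I_*)^2\le I_*\{I_*-\Phi(h)\}. \tag{14}
$$
In particular, $P[\bar hD]\to_pI_*$. For $\nu>0$, fix $h_\nu\in\mathcal H$ with $\Phi(h_\nu)\ge I_*-\nu$. By (14), both $P[h_\nu D]$ and $\sigma^2(h_\nu u)$ tend to $I_*$ as $\nu\to0$. The parallelogram identity gives
$$
\sigma^2((\bar h-h_\nu)u)=4\Phi\big(\tfrac{\bar h+h_\nu}2\big)-2\Phi(\bar h)-2\Phi(h_\nu)\le2\nu+o_p(1).
$$
By the second part of (7), the conditional variance of $\sqrt{n_0}\,\mathbb P_n[(\bar h-h_\nu)u]$ obeys the same bound. Thus (13) becomes
$$
\sqrt{n_0}(\hat\theta_l^*-\theta_0)=V_*\sqrt{n_0}\,\mathbb P_n[h_\nu u]+R_{n,\nu},\qquad\lim_{\nu\to0}\limsup_n\Pr(|R_{n,\nu}|>x)=0 \tag{15}
$$
for each $x>0$. Apply Lemma 1 and then let $\nu\to0$. The $K$ left-hand sides converge jointly to $N(0,V_*I_K)$, which proves both claims. ∎

## C Proof of Theorem 3

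Notation introduced in each subsection is local to it.

### C.1 The Smoothness Bound

Random-sign priors for this type of problem come from Robins et al. (2009). Placing the covariates on the flat tops of the bumps follows Kennedy et al. (2024). Hiding informative coincidences among heavier cells is an idea from distribution testing (Batu et al., 2013; Valiant, 2011). Here we also confine all the signal to rare spells of repeated observations. Suppose first that $1<b<2$.

**The priors.** Partition $[0,1]^d$ into $k\sim C_0n^{2d/(2s_++d_b)}$ equal cubes, with $C_0$ large. Let $Q^\circ$ be the concentric cube with half the side of $Q$. Let $\pi$ be the law under which $X$ is uniform on $\bigcup Q^\circ$ and $D,Y$ are independent fair signs. For a small constant $c_0$, put
$$
\alpha_g=c_0k^{-s_g/d},\qquad\alpha_m=c_0k^{-s_m/d},\qquad\varepsilon=12\max\{\alpha_g,\alpha_m\},\qquad T=\varepsilon^{-1/b}.
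$$
Independently for each cube, draw fair signs $\iota,\iota'$ and a weight $h_Q$, equal to $1$ with probability $\varepsilon$ and to $\varepsilon$ otherwise. Set $\Delta_Q=a_1D+a_2Y+a_3DY$, where
$$
(a_1,a_2,a_3)=\begin{cases}(\alpha_m\iota,\ \alpha_g\iota',\ \alpha_g\alpha_m\iota\iota')&\text{under prior }0,\\ (\alpha_m\iota,\ -\alpha_g\iota,\ 0)&\text{under prior }1.\end{cases}
$$
Define a measure $\nu$ by $d\nu/d\pi=h_Q+(1+h_Q)\Delta_Q$ on $Q$. It is positive because $(1+h_Q)|\Delta_Q|\le\varepsilon/2$. Its mass is $\bar h=k^{-1}\sum_Qh_Q$.

The inequalities $4s_-\le2s_+<d_b<d+s_-$ imply $k\varepsilon\to\infty$. Since $\mathbb E\bar h\le2\varepsilon$ and $\mathrm{Var}\,\bar h\le\varepsilon/k$, the event $\{\bar h\le3\varepsilon\}$ has prior probability tending to one.

**The process.** Let marked arrivals form a Poisson process on the time line with intensity $dt\otimes\nu/T$. Let an independent Poisson clock ring at rate $1/T$. If there has been an arrival since the last ring before $t$, let $Z_t$ be the mark of the first such arrival. Otherwise call the system idle, and draw $Z_t$ independently from $\pi$.

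This process is stationary and is idle with probability $1/(1+\bar h)$. Its marginal law is $(\pi+\nu)/(1+\bar h)$, with density
$$
(1+h_Q)(1+\Delta_Q)/(1+\bar h)
$$
relative to $\pi$. The density of $X$ is at most $2^{d+1}$. Given $X\in Q^\circ$, the means of $D,Y,DY$ are $a_1,a_2,a_3$.

Since $D$ is binary, the regression of $Y$ on $D$ given $X$ is linear, with slope $(a_3-a_1a_2)/(1-a_1^2)$. Thus (1) holds under both priors. Under prior 0, $\theta_0=0$ and $g_0=\alpha_g\iota'$ on $Q^\circ$. Under prior 1,
$$
\theta_0=\frac{\alpha_g\alpha_m}{1-\alpha_m^2}\asymp n^{-\varrho},\qquad g_0=\frac{-\alpha_g\iota}{1-\alpha_m^2}\ \text{ on }Q^\circ .
$$
Extend $g_0$ and $m_0$ using rescaled copies of a smooth bump that equals one on $Q^\circ$ and is supported in the interior of $Q$. For small $c_0$, the extensions lie in the required Hölder balls. Also $\mathbb Ev^2=1-\alpha_m^2\ge1/L$.

The state of the system, either idle or the current mark, is a Markov process. Run two copies from independent stationary initial states, using the same arrivals and clock. They agree forever if both start idle, and otherwise they agree after the first ring. Since $Z_t$ is a function of the state and i.i.d. noise, on $\{\bar h\le3\varepsilon\}$ we obtain
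$$
\beta(j)\le2\bar he^{-j/T}\le6T^{-b}e^{-j/T}\le6j^{-b}.
$$
On that event the law therefore belongs to $\mathcal P$.

**Indistinguishability.** The system is idle at time zero with probability $1-o(1)$. It then suffices to compare the marks of the arrivals in $(0,n]$, since the data can be generated from them by randomization that does not depend on the parameters. Under each prior, these marks are independent across cubes. Their positions within $Q^\circ$ are uniform and carry no information. Put
$$
x=\frac n{Tk}\asymp k^{(2s_+-d-s_-)/(2d)}\to0 .
$$
In one cube, the density of seeing $N$ marks with values $(D_i,Y_i)_{i\le N}$, relative to counting measure times the uniform law, is
$$
\mathsf p_a=\frac{x^N}{N!}\,\mathbb E_a\big[e^{-xh}F(a_1,a_2,a_3)\big],\qquad
F=\prod_{i=1}^N\{h+(1+h)(a_1D_i+a_2Y_i+a_3D_iY_i)\},
$$
where $a\in\{0,1\}$ indexes the prior. The coefficients have mean zero under both priors, so $\mathsf p_0=\mathsf p_1$ when $N\le1$.

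Let $N\ge2$. Each factor of $F$ is at most $2$ in absolute value throughout the range of the coefficients. Setting $a_3=0$ thus changes $F$ by at most $N2^N\alpha_g\alpha_m$. After this change, the two averages over the signs differ in absolute value by
$$
\tfrac14\Big|\sum_{\iota,\iota'=\pm1}\iota\iota'F(\alpha_m\iota,\alpha_g\iota',0)\Big|\le\alpha_g\alpha_m\sup|\partial_1\partial_2F|\le N(N-1)2^N\alpha_g\alpha_m .
$$
When $h=1$, each factor is at least $1/2$. Consequently,
$$
|\mathsf p_0-\mathsf p_1|\le\frac{x^N}{N!}N^22^N\alpha_g\alpha_m,\qquad\mathsf p_0\ge\varepsilon e^{-x}\frac{x^N}{N!}2^{-N}.
$$
The chi-squared divergence for one cube therefore satisfies
$$
\chi^2\le\frac{e^x\alpha_g^2\alpha_m^2}{\varepsilon}\sum_{N\ge2}\frac{N^4(8x)^N}{N!}\lesssim\frac{x^2\alpha_g^2\alpha_m^2}\varepsilon ,
$$
and so
$$
k\chi^2\lesssim n^2k^{-1}\alpha_g^2\alpha_m^2\varepsilon^{2/b-1}\asymp n^2k^{-(2s_++d_b)/d}.
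$$
The divergence for all cubes is $(1+\chi^2)^k-1$, which is arbitrarily small when $C_0$ is large.

Conditioning the priors on $\{\bar h\le3\varepsilon\}$ changes total variation by $o(1)$. We obtain two mixtures over $\mathcal P$ at total variation distance at most $1/2$, whose coefficients differ by order $n^{-\varrho}$. Any test between them has error probabilities summing to at least $1/2$. This proves (i) for $b<2$.

For $b\ge2$, use i.i.d. observations with density $1+\Delta_Q$ relative to $\pi$. A Poisson sample of mean size $2n$ contains at least $n$ observations with probability tending to one. Repeat the calculation with $x=2n/k\to0$, with $h=1$, and with $F=\prod_i\{1+\Delta_Q(D_i,Y_i)\}$. The lower bound on $\mathsf p_0$ now has no factor $\varepsilon$, so $k\chi^2\lesssim n^2k^{-(2s_++d)/d}$. The same conclusion follows. ∎

### C.2 The Variance Bound

The argument adapts the approach of Kessler et al. (2001) to the information in the marginal law of a Markov chain. Let $\pi$ be the marginal law, let $\mathsf k$ be the transition density relative to $\pi$, and put $\varsigma^2=\mathbb E[u^2\mid D,X]$. Inner products are taken in the mean-zero subspace of $L^2(\pi)$.

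**Marginal paths.** Choose:

* a bounded mean-zero function $\mathsf s_1(X)$;
* a function $\mathsf s_2$ equal to a polynomial in $(D,X)$ minus its conditional mean given $X$;
* a bounded $\mathsf s_3$ with $\mathbb E[\mathsf s_3\mid D,X]=\mathbb E[\mathsf s_3u\mid D,X]=0$;
* a polynomial $\dot g(X)$.

For small $\tau$, define
$$
\frac{d\pi_\tau}{d\pi}=(1+\tau\mathsf s_1)(1+\tau\mathsf s_2)\Big(1+\tau\mathsf s_3+\tau\frac{u(D+\dot g)}{\varsigma^2}\Big)=1+\tau\mathsf s+r_\tau,
$$
where $r_\tau=O(\tau^2)$ uniformly. The three factors perturb the laws of $X$, of $D$ given $X$, and of $Y$ given $(D,X)$. Under $\pi_\tau$, model (1) holds with $\theta_0+\tau$ and $g_0+\tau\dot g$. The conditional moments of $D$ are finite sums of products of polynomials and the $m_i$, so they retain their smoothness.

The scores $\mathsf s$ form an affine space $\mathsf s_0+\mathcal T$ with $\mathsf s_0=uD/\varsigma^2$. Let $\psi\perp\mathcal T$. Orthogonality to all $\mathsf s_1,\mathsf s_2$ gives $\mathbb E[\psi\mid D,X]=0$. The bounded $\mathsf s_3$ are dense among all square integrable ones, because conditional projection off $1$ and $u$ preserves boundedness. Hence $\psi=h(D,X)u$. Orthogonality to every $u\dot g/\varsigma^2$ gives $\mathbb E[h\mid X]=0$. Conversely, all such $hu$ are orthogonal to $\mathcal T$, and $\langle hu,\mathsf s_0\rangle=P[hD]$.

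**Markov paths.** Let $\mathcal K$ be the transition operator and $\mathcal K^*$ its adjoint. Because $\mathsf k$ is bounded below, both are strict contractions on mean-zero functions, in $L^2$ and in $L^\infty$. Then $\sigma^2(\psi)=\langle\psi,\mathcal S\psi\rangle$, where
$$
\mathcal S=(I-\mathcal K)^{-1}+(I-\mathcal K^*)^{-1}-I=(I-\mathcal K^*)^{-1}(I-\mathcal K^*\mathcal K)(I-\mathcal K)^{-1}
$$
is bounded, positive and invertible. Put
$$
f_2=(I-\mathcal K^*\mathcal K)^{-1}(I-\mathcal K^*)\mathsf s,\qquad f_1=\mathsf s-\mathcal Kf_2.
$$
These functions are bounded and satisfy $f_1+\mathcal Kf_2=\mathcal K^*f_1+f_2=\mathsf s$. For small $\tau$,
$$
\mathsf k(z,z')\{1+\tau f_1(z)+\tau f_2(z')\}+r_\tau(z)+r_\tau(z')
$$
is therefore a density relative to $\pi\otimes\pi$, bounded and bounded away from zero, with both marginals equal to $\pi_\tau$. It defines a stationary chain $P_\tau$ that mixes geometrically, uniformly in $\tau$.

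The ratio of transition kernels is $1+\tau\{f_2(z')-\mathcal Kf_2(z)\}+O(\tau^2)$ uniformly, and it has conditional mean one. Expanding its logarithm, the martingale central limit theorem and the ergodic theorem give local asymptotic normality with information
$$
\|f_2\|_2^2-\|\mathcal Kf_2\|_2^2=\langle\mathsf s,\mathcal S^{-1}\mathsf s\rangle .
$$
By Hilbert space projection,
$$
\inf_{\mathsf s\in\mathsf s_0+\mathcal T}\langle\mathsf s,\mathcal S^{-1}\mathsf s\rangle=\sup_{0\ne\psi\perp\mathcal T}\frac{\langle\psi,\mathsf s_0\rangle^2}{\langle\psi,\mathcal S\psi\rangle}=\frac1{V_*},
$$
where the last equality uses density of bounded instruments. This shows that $V_*>0$ and gives the required families.

Hájek's (1970) convolution theorem states that, in a locally asymptotically normal family with information $I_0$, the limit law of a regular estimator is $N(0,1/I_0)$ convolved with another law. The variance bound follows.

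**Regularity.** For fixed $\tau$, the laws $P_{\tau/\sqrt n}$ are contiguous to $P_0$, so (15) remains valid under them. Under these laws, $\sqrt n$ times the mean of $h_\nu u$ tends to $\tau P[h_\nu D]$. Its long-run variance tends to $\sigma^2(h_\nu u)$, by uniform geometric mixing. Apply Lemma 1 and then let $\nu\to0$, using $V_*P[h_\nu D]\to1$. This gives $\sqrt n(\hat\theta^*-\theta_0)\to_dN(\tau,V_*)$, so $\hat\theta^*$ is regular. ∎
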